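# All orders of the Plefka–Georges–Yedidia expansion in extensive-rank matrix factorization and denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering large factors from noisy observations of their product is poorly understood when the rank is proportional to the dimension. Maillard, Krzakala, Mézard and Zdeborová proposed to build the TAP free entropy of this problem by a high-temperature expansion at fixed order parameters. They computed three orders in the symmetric model and four in the non-symmetric one, and left open the general term and the resummation. We determine every order, with proof, in both models and for general priors and channels, under a precise version of their assumptions on the order parameters. Order $k$ is a sum over planar complexes of $k$ triangles and involves only means and variances. The limiting series has a positive radius of convergence. In the symmetric model it converges at the physical coupling when the aspect ratio is small, and at zero magnetization we sum it in closed form. For overcomplete Gaussian denoising, at every noise level, the sum is stationary at the optimal rotationally-invariant estimator and equals the exact free entropy there.

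## 1 Introduction

### 1.1 Motivation

Dictionary learning, source separation and covariance cleaning all ask what a noisy matrix product reveals about its factors. At bounded rank, mean-field theory answers through the Thouless–Anderson–Palmer (TAP) free entropy. This is a function of the posterior means and variances, and its stationarity equations underlie message-passing algorithms.

At extensive rank, Maillard, Krzakala, Mézard and Zdeborová [1] set out to construct this function by the Plefka–Georges–Yedidia (PGY) expansion [2, 3]. They found that its second order reproduces the earlier theory of [4], and that further terms survive in the limit. Without the general term one cannot tell whether the series converges, or how accurate a truncation is. We address these questions here.

### 1.2 Setting of the problem

We use the two models of [1], with $m/n\to\alpha>0$ and $p/n\to\psi>0$.

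**Model $XX^\top$.** The matrix $X\in\mathbb R^{m\times n}$ has i.i.d. entries. One observes $Y_{\mu\nu}\sim P_{\rm out}(\cdot\,|\,(XX^\top)_{\mu\nu}/\sqrt n)$ for $\mu<\nu$.

**Model $FX$.** The matrices $F\in\mathbb R^{m\times n}$ and $X\in\mathbb R^{n\times p}$ have i.i.d. entries. One observes $Y_{\mu l}\sim P_{\rm out}(\cdot\,|\,(FX)_{\mu l}/\sqrt n)$.

The number of unknowns is $\mathcal N=nm$ or $\mathcal N=n(m+p)$. Indices have three disjoint *types*: row indices $\mu,\nu$, inner indices $i$, and column indices $l$.

A *triangle* is a set $\tau=\{\mu,\nu,i\}$ in the first model and $\tau=\{\mu,i,l\}$ in the second. Its sides are *sites*. A *factor site* contains an inner index, and its variable $\sigma_e$ is the corresponding entry of $X$ or $F$. The other sites are *channel sites*, where $\sigma_e$ is the Fourier variable written $-iH$ in [1]. Put $\sigma_\tau=\prod_{e\subset\tau}\sigma_e$.

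At zero coupling the sites are independent. Site $e$ is then described by a linear functional $L_e$ on polynomials in $\sigma_e$.

- At a factor site, $L_e$ is the expectation under the prior tilted by $e^{-\lambda_e\sigma-\gamma_e\sigma^2/2}$.
- At a channel site, $L_e[\sigma^d]=\mathcal Z^{(d)}(\omega_e)/\mathcal Z(\omega_e)$, where $\mathcal Z(\omega)=\mathbb E\,P_{\rm out}(Y_e|\omega+\sqrt{b_e}Z)$ and $Z$ is standard normal.

The order parameters are the means $m_e$ and variances $v_e$ of these functionals. At channel sites they are also written $g_e$ and $-r_e$.

Let $L=\bigotimes_e L_e$ and $\phi_e=(\sigma_e-L\sigma_e,\ \sigma_e^2-L\sigma_e^2)$. We assume that $C_e=L[\phi_e\phi_e^\top]$ is invertible. For a two-point prior the second component is redundant and is dropped. Set

$$\Gamma(U)=\operatorname*{extr}_{\theta}\ \ln L\big[e^{U+\sum_e\theta_e\cdot\phi_e}\big].$$

The extremizer is the unique formal power series in $U$ without constant term. The PGY expansion of the TAP free entropy $\Phi_n$ is

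$$\Phi_n(\eta)-\Phi_n(0)=\frac1{\mathcal N}\,\Gamma\Big(\frac{\eta}{\sqrt n}\sum_\tau\sigma_\tau\Big)=\sum_{k\ge1}\eta^k\,\Phi_n^{(k)}.\tag{1}$$

The physical coupling is $\eta=1$. The terms of order at most two are given in [1].

### 1.3 Related works

**The expansion –** For spin and linear models with rotationally-invariant couplings, the PGY series is a sum of free cumulants [5]. At extensive rank the coupling matrix itself fluctuates. To our knowledge, no order beyond those of [1] has been computed.

**Denoising –** For a Gaussian prior and Gaussian noise, the optimal estimator is the rotationally-invariant estimator of [6], and the free entropy is given in [1, 7]. Universality in the prior is studied in [8, 9], and [9] proves that it fails at low noise for discrete priors. Non-Gaussian noise is treated in [10, 11]. These works do not extend the expansion.

**Diagrammatic tools –** We use planar expansions of Gaussian matrix integrals [12], graph sums of invariant matrices [5, 13, 14], and the idea of Mingo and Speicher [15] of reading a bridgeless diagram as a product of operators. The matrix integral in our resummation is a real version of the Kontsevich–Penner model, solved by Chekhov and Makeenko [16]. The additional difficulty in (1) is that each of the $\Theta(n^2)$ variables has its own non-Gaussian law and its own constraints.

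### 1.4 Organization of the paper and main results

Section 2 treats factorization.

- Result 1 gives every order of (1). It proves the conjecture of [1] that only the first two moments of the fields contribute.
- Result 2 gives the limiting series and its convergence. It also proves the conjecture of [1] that the symmetric series is an expansion at small $\alpha$.
- It was suggested in [1] that the higher orders might depend only on the spectrum of $g$. Section 2.3 shows that this fails at order five.

Section 3 treats zero magnetization, which is the denoising form of the expansion.

- Result 3 sums the symmetric series for an arbitrary spectrum of $g$.
- Result 4 shows that the sum solves Gaussian denoising exactly when $\alpha$ is small or the noise is large. In [1] the estimator was matched up to its first correction in $\alpha$.

All Results are theorems and are proved in the appendices. As in [1], we let $n\to\infty$ order by order and make assumptions on the order parameters. Outside Result 4, we do not prove that the physical order parameters satisfy these assumptions, or that the sum of the series is the true free entropy.

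## 2 The Plefka–Georges–Yedidia expansion at all orders

### 2.1 The general term

The functionals $L_e$ are random, since they depend on the data and on the order parameters. In [1] the $m_{\mu i}$ are assumed to be uncorrelated, and $g$ to be correlated like an entrywise function of a Wishart matrix. We replace this by a bound on moments.

A *local variable* $w_e$ is a fixed polynomial in the moments of $L_e$ and the entries of $C_e^{-1}$. Let $B\subseteq G$ be finite sets of sites. A *filling* is a multiset $\mathcal F$ of triples of distinct indices, of any types, that occur in $G$. A pair of indices is *exposed* in either of two cases:

- it belongs to $B$ and lies in no triple of $\mathcal F$;
- it does not belong to $G$ and lies in exactly one triple of $\mathcal F$.

Let $\operatorname{cost}(G,B)$ be the minimum, over fillings, of $|\mathcal F|$ plus the number of exposed pairs.

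**(Dec)** There are constants $\bar v_e$, depending only on the type of $e$, with the following property. If $w_e\in\{m_e,\ v_e-\bar v_e\}$ for all $e\in B$, then

$$\Big|\mathbb E\prod_{e\in G}w_e\Big|\le C\,n^{-\operatorname{cost}(G,B)/2},$$

where $C$ depends only on $|G|$ and on the polynomials $w_e$.

We have two examples in mind. The first is a probabilistic formulation of the assumptions of [1].

**(W) Wishart-type parameters, in either model.** The factor sites carry independent pairs $(\Xi_e,L_e)$, whose law depends only on the type. We require $\mathbb E\Xi_e=\mathbb Em_e=0$, $\mathbb E\Xi_e^2=1$, and finite moments for $\Xi_e$ and all local variables. Given these pairs, the channel functionals are independent. For $e=\{a,b\}$, the law of $L_e$ depends only on $S_e=n^{-1/2}\sum_i\Xi_{ai}\Xi_{bi}$. For each local variable $w$, the function $f_w(s)=\mathbb E[w_e|S_e=s]$ is smooth, with derivatives of polynomial growth. Finally, $\mathbb Ef_m(Z)=0$.

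**(O) Invariant parameters, in Model $XX^\top$.** All factor sites carry one fixed centered functional. The channel functionals are Gaussian with variance $-r$ and means $g_{\mu\nu}=\sqrt n\,(O\Lambda O^\top)_{\mu\nu}$. Here $O$ is Haar orthogonal, and $\Lambda$ is deterministic, diagonal and bounded, with a centered limiting spectral law $\rho_g$.

A set $\mathcal K$ of distinct triangles is *planar* if it is isomorphic to a set of faces of a simplicial triangulation of the sphere.

A *diagram* $D=(\mathcal K,A)$ is a planar $\mathcal K$ together with a set $A$ of sites, each lying in two triangles of $\mathcal K$. We require the graph with nodes $\mathcal K$ and edges $A$ to be connected and bridgeless. The *boundary* $\partial D$ is the multigraph of the other sites of $\mathcal K$, each counted once for every triangle containing it.

**Result 1 (All orders of the PGY expansion).** *Assume (Dec). In both models, for every $k\ge3$,*

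$$\Phi_n^{(k)}=\frac{1}{\mathcal N\,n^{k/2}}\sum_{\substack{D=(\mathcal K,A)\\|\mathcal K|=k}}\ \prod_{e\in A}v_e\prod_{e\in\partial D}m_e\ +\ \varepsilon_n,\qquad\mathbb E\varepsilon_n^2=O(1/n).\tag{2}$$

The priors and the channel thus enter only through $\Phi_n(0)$. For $k=3$ in Model $XX^\top$, the only diagrams are three triangles around an inner index, and (2) is the third-order term of [1].

### 2.2 The limiting series and its convergence

Every edge of $\partial D$ lies on exactly one cycle of $\partial D$ (Lemma 3). We call these cycles *holes*. A double edge is a hole of length two.

**(Fac)** There are numbers $c(\mathfrak h)$, depending only on the cyclic sequence of types along $\mathfrak h$, with the following property. If $\partial$ is the boundary of one diagram, or of two diagrams with disjoint indices, then, uniformly in the indices,

$$\mathbb E\prod_{e\in\partial}m_e=n^{\sum_{\mathfrak h}(1-|\mathfrak h|/2)}\Big(\prod_{\mathfrak h}c(\mathfrak h)+o(1)\Big).$$

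**Proposition 1.** *Both examples satisfy (Dec) and (Fac). In (O), a hole made of $\ell$ channel sites has weight*

$$c(\mathfrak h)=\alpha^{1-\ell}\kappa_\ell(\rho_g),\tag{3}$$

*where $\kappa_\ell$ is the free cumulant. In (W), put $z_e=\mathbb E[m_e\Xi_e]$ at factor sites and $z_e=\mathbb Ef_m'(Z)$ at channel sites. A hole of length at least three has weight $\prod_{e\in\mathfrak h}z_e$ if it contains at most one inner index, and weight zero otherwise.*

Let $V_\mu$ and $V_l$ count the row and column indices of a diagram, and let $|\mathfrak h|_\mu$ count the row indices of a hole. Isomorphisms of diagrams are required to preserve types.

**Result 2 (Limit and convergence).** *Assume (Dec) and (Fac). For $k\ge3$, $\Phi_n^{(k)}$ converges in $L^2$ to*

$$\Phi^{(k)}=\Big(\lim\frac{n^2}{\mathcal N}\Big)\sum_{[D]}\frac{\alpha^{V_\mu}\psi^{V_l}}{|\operatorname{Aut}D|}\prod_{e\in A}\bar v_e\prod_{\mathfrak h}c(\mathfrak h).\tag{4}$$

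*The sum runs over isomorphism classes of diagrams with $k$ triangles.*

*If $|\bar v_e|\le K^2$ and $|c(\mathfrak h)|\le K^{|\mathfrak h|}$, then $|\Phi^{(k)}|\le(C_{\alpha,\psi}K^3)^k$. In Model $XX^\top$ with $\alpha\le1$, there is moreover an absolute constant $C_0$ such that*

$$|\Phi^{(k)}|\le\alpha\,(C_0K^3\alpha^{1/6})^k.\tag{5}$$

*For (5), it suffices that holes of length at least three satisfy $|c(\mathfrak h)|\le K^{|\mathfrak h|}\alpha^{1-|\mathfrak h|_\mu/2}$.*

Such a $K$ exists in both examples, and in (W) it does not depend on $\alpha$. The symmetric series then converges at $\eta=1$ for small $\alpha$, and each power of $\alpha$ receives finitely many orders.

### 2.3 The symmetric series beyond third order

Write $v$ and $-r$ for the two values of $\bar v_e$. Put $q=c(\mu i)=\lim\mathbb Em_{\mu i}^2$ and $\chi=c(\mu\mu)=\lim\mathbb Eg_{\mu\nu}^2$. The enumeration in Appendix A.4 gives

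$$\begin{aligned}
\Phi^{(3)}&=\frac{\alpha^2v^3}{6}\,c(\mu^3),\\
\Phi^{(4)}&=\frac{\alpha^3v^4}{8}\,c(\mu^4)+\frac{\alpha^2v^2r^2}{4}\,c(\mu i\mu i),\\
\Phi^{(5)}&=\frac{\alpha^4v^5}{10}\,c(\mu^5)+\frac{\alpha^2v^3r^2(v+q)}{2}\,c(\mu\mu i),\\
\sum_{k\ge6}\Phi^{(k)}&=\frac{\alpha^2v^4r^2}{12}\big[3\chi(v+q)^2-r(v+3q)^2\big]+O(\alpha^3).
\end{aligned}\tag{6}$$

The last line holds as $\alpha\to0$ when $|\bar v_e|\le K^2$ and $|c(\mathfrak h)|\le K^{|\mathfrak h|}$ for a fixed $K$.

**The first correction –** The leading correction to the theory of [4] is of order $\alpha^2$, and it involves all of the orders three to six. The third order alone does not give it.

**The order parameter –** The number $c(\mu\mu i)=\lim\sqrt n\,\mathbb E[g_{\mu\nu}m_{\mu i}m_{\nu i}]$ measures the alignment between $g$ and the magnetization. In (W) we can change it by changing the coupling of $\Xi_e$ with $L_e$, while the separate laws of $g$ and of $(m_{\mu i})$ stay fixed. Hence $\Phi^{(5)}$ is not determined by the variances and the spectra of these two matrices.

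### 2.4 The non-symmetric model

In Model $FX$, crossing a site replaces one index of a triangle. Around a cycle of $A$, consecutive steps replace indices of different types, and a type that is replaced at all is replaced at least twice. It follows that no diagram has three or five triangles, and that those with four are wheels around one index. Thus $\Phi^{(3)}=\Phi^{(5)}=0$ and

$$\Phi^{(4)}=\frac{\alpha^2\psi^2v_F^2v_X^2\,c(\mu l\mu l)+\alpha\psi^2v_F^2r^2\,c(ilil)+\alpha^2\psi\,v_X^2r^2\,c(\mu i\mu i)}{4(\alpha+\psi)}.$$

In (W) only the first term survives. It is the wheel found in [1].

## 3 Resummation and symmetric matrix denoising

### 3.1 The free entropy at zero magnetization

Consider Model $XX^\top$ with $m_{\mu i}=0$, under (Dec) and (Fac). Suppose that (3) holds for a centered, compactly supported law $\rho_g$. The prior and the channel are arbitrary. Here $\Phi^{(1)}=0$ and $\Phi^{(2)}=v^2(\langle x^2\rangle-\alpha r)/4$, where brackets average over $x\sim\rho_g$.

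Put $t=\eta v$. We introduce a function $u(x)$ and four scalars $s,b,\zeta,\gamma$. Write $R=s\zeta$, and let $u'$ be an independent copy of $u$. Define

$$y=sb+\frac1u+Ru,\qquad\Sigma=\zeta u-\alpha\Big\langle\frac{R\,u\,u'^2}{(1-Ru'^2)(1-Ruu')}\Big\rangle_{u'},\tag{7}$$

and $\beta=1+(\gamma-1-t\langle x\Sigma\rangle)/\alpha$. The equations are

$$b=\alpha\Big\langle\frac{u}{1-Ru^2}\Big\rangle,\qquad\zeta=1+\alpha\Big\langle\frac{Ru^2}{1-Ru^2}\Big\rangle,\tag{8}$$

$$y-s\Sigma=\gamma-tx,\qquad\langle\Sigma\rangle=1,\qquad s\beta=-t^2r.\tag{9}$$

**Result 3 (Resummation).** *There is $\epsilon(\alpha)>0$ such that the following holds when $|t|(\sup|x|+|r|^{1/2})\le\epsilon(\alpha)$. Equations (8)–(9) have a unique solution near $(u,s,b,\zeta,\gamma)=(1,0,\alpha,1,1)$. The series $\Psi=\sum_{k\ge2}\eta^k\Phi^{(k)}$ converges, and*

$$\Psi=w+\frac{\gamma-1}{2}+\frac s4\langle\Sigma^2\rangle+\frac\alpha4(\beta-1-\ln\beta),\tag{10}$$

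*where*

$$\begin{aligned}w={}&\frac12\langle\ln u\rangle-\frac R4\langle2bu+\zeta u^2\rangle-\frac\alpha4\langle\ln(1-Ruu')\rangle\\&+\frac{(R-s)b^2}{4\alpha}+\frac{\zeta^2-4\zeta+3+2\ln\zeta}{8\alpha}.\end{aligned}\tag{11}$$

*The contributions of $\Psi$ to the TAP equations are*

$$\frac{\delta\Psi}{\delta x}=\frac{t\Sigma}2,\qquad r\,\partial_r\Psi=\frac{\alpha(\beta-1)}4,\qquad v\,\partial_v\Psi=\frac{\gamma-1}2.\tag{12}$$

At $r=0$ the coupling matrix does not fluctuate, and (10) reduces to the series $\sum_k t^k\kappa_k(\rho_g)/(2k)$ of [5].

### 3.2 The Bayes-optimal denoiser

Take a standard Gaussian prior and additive Gaussian noise of variance $\Delta$. Let $\rho_Y$ be the limiting spectral law of $Y/\sqrt n$, diagonal included. Brackets now average over $\lambda\sim\rho_Y$. The estimator of [6] replaces each eigenvalue $\lambda$ by

$$\xi(\lambda)=\lambda-\Delta x^*(\lambda),\qquad x^*(\lambda)=2\alpha\,\mathrm{P.V.}\!\int\frac{\rho_Y(d\lambda')}{\lambda-\lambda'}.$$

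The exact free entropy given in [1, 7] is

$$\Phi_{\rm exact}=-\frac\alpha4\ln(2\pi e\Delta)-\frac\alpha2\Big(\Big\langle\ln\frac{|\lambda-\lambda'|}{\sqrt{\alpha\Delta}}\Big\rangle+\frac14\Big).$$

We evaluate the expansion at $m_{\mu i}=0$, with constant variances and $g/\sqrt n=x(Y/\sqrt n)$, where $x$ is continuous and $\langle x\rangle=0$. Conditionally on the eigenvalues, this is example (O). Adding the limit of the Gaussian integral $\Phi_n(0)$ gives

$$\Phi_{\rm TAP}(x,v,r)=-\frac{v-1-\ln v}2-\frac{\langle\lambda x\rangle}2+\frac{\Delta\langle x^2\rangle}4+\frac\alpha4\Big(1-\Delta r+\ln\frac r{2\pi}\Big)+\sum_{k\ge2}\Phi^{(k)}.$$

**Result 4 (Exactness in Gaussian denoising).** *There are an absolute constant $\alpha_0>0$ and a finite function $\Delta_0(\alpha)$ with the following property. Suppose that $\alpha\le\alpha_0$ and $\Delta>0$, or that $\alpha>0$ and $\Delta\ge\Delta_0(\alpha)$. Then the series converges at*

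$$(x,v,r)=\big(x^*,\,1,\,\langle x^{*2}\rangle/\alpha\big).$$

*This point is stationary for $\Phi_{\rm TAP}$, and $\Phi_{\rm TAP}=\Phi_{\rm exact}$ there. In particular, the TAP estimator $Y-\Delta g$ at this point is the estimator of [6].*

## Conclusion and open problems

The PGY series at extensive rank is a convergent sum over planar diagrams. We have not summed it in closed form at non-zero magnetization or in Model $FX$. Equation (6) shows that at non-zero magnetization a closed form must involve mixed moments of several matrices.

We have also not justified exchanging the sum over orders with the limit $n\to\infty$ for general priors. By [9], the zero-magnetization solution cannot describe discrete priors at every noise level. Finally, it would be interesting to know whether the complete first correction (6) leads to a useful iterative algorithm.

## A Proofs of Results 1 and 2

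A *complex* is a finite multiset of triples, that is, of three-element sets. Its *edges* are the pairs contained in its triples. The *degree* of an edge is the number of triples containing it, and an edge of degree one is *pendant*. The *dual graph* joins triples with a common edge. The *incidence graph* joins each triple to its three edges.

A *split* is a partition of a complex into two non-empty parts of one of two kinds:

- the parts have no common edge;
- they have exactly one common edge, and its degree is at most two in one of the parts.

A complex without a split is *irreducible*.

### A.1 The coefficient of a complex

For triangles $\mathcal K=(\tau_1,\dots,\tau_k)$, possibly repeated, let $\Gamma_{\mathcal K}$ be the coefficient of $J_1\cdots J_k$ in $\Gamma(\sum_jJ_j\sigma_{\tau_j})$. By polarization,

$$\mathcal N\Phi_n^{(k)}=\frac{n^{-k/2}}{k!}\sum_{\tau_1,\dots,\tau_k}\Gamma_{\mathcal K}.\tag{13}$$

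**Lemma 1.** *Let $k\ge2$.*

*(a) $\Gamma_{\mathcal K}$ is a polynomial in local variables at the sites of $\mathcal K$, determined by the isomorphism class of $\mathcal K$. A pendant site $e$ enters only through a factor $m_e$.*

*(b) If $\mathcal K$ has a split, then $\Gamma_{\mathcal K}=0$.*

*(c) If all degrees $d_e$ are at most two, then $\Gamma_{\mathcal K}=\sum_A\prod_{e\in A}v_e\prod_{e\notin A}m_e^{d_e}$. Here $A$ runs over the sets of degree-two sites that form a connected bridgeless graph on $\mathcal K$.*

*Proof.* We work modulo the relations $J_j^2=0$. The proofs of (a) and (b) allow $\sigma_{\tau_j}$ to be replaced by any product $U_j$ of affine functions of distinct site variables, with $m_e$ replaced by the mean of the affine factor.

(a) Solving for $\theta$ order by order uses only moments and the matrices $C_e^{-1}$. By stationarity, the coefficient of $J_j$ is the mean of $U_j$ in the constrained system with $J_j=0$. A site that occurs only in $U_j$ is decoupled in that system.

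(b) Let $U^1,U^2$ be the interactions of the two parts, and $\theta^1,\theta^2$ their separate multipliers. We show that $\Gamma(U^1+U^2)=\Gamma(U^1)+\Gamma(U^2)$, which has no mixed monomial. This is clear without a common site, so let $e$ be common, of degree at most two in the first part.

Let $F(\sigma_e)$ be the average of $e^{U^1+\theta^1\cdot\phi}$ over all other sites. Each occurrence of $\sigma_e$ in $U^1$ carries one of at most two variables $J_j$. Hence $\ln F$ has degree at most two in $\sigma_e$, and $\ln F=\text{const}+\vartheta\cdot\phi_e$. The constraint $L_e[\phi_eF]=0$ and uniqueness of the multipliers force $\vartheta=0$. So $F$ is the constant $e^{\Gamma(U^1)}$.

Use $\theta^1+\theta^2$ in the joint problem. Averaging out the first part leaves $e^{\Gamma(U^1)}$ times the second problem. This gives the claimed value and all constraints of the second part, including those at $e$.

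For another site $f$ of the first part, inserting $\phi_f$ replaces $F$ by $F\,\partial_{\theta_f}\ln F$. This has degree at most two in $\sigma_e$ and zero $L_e$-mean. It is therefore a linear combination of the components of $\phi_e$, and has zero mean in the second problem. All constraints hold.

(c) In each triangle write $\sigma_e=m_e+(\sigma_e-m_e)$ and expand by multilinearity. By (a), a term vanishes if some site is centered exactly once. The other terms are indexed by the set $A$ of sites centered twice. By (b), they vanish unless $A$ is connected and bridgeless.

In that case at least two edges of $A$ leave every proper non-empty subset $S$ of the triangles. Thus $L[\prod_{j\in S}U_j]=L[\phi_e\prod_{j\in S}U_j]=0$ for every $e$. It follows that $\theta$ is a multiple of $J_1\cdots J_k$ and does not affect the value. That value is $\ln L[e^U]=J_1\cdots J_k\prod_Av_e$. ∎

### A.2 A bound on the number of indices

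Let $V(\mathcal L)$ be the number of vertices of a complex. Let $a(\mathcal L)$ be its number of triples plus its number of pendant edges.

**Lemma 2.** *Let $\mathcal K,\mathcal K_1,\mathcal K_2$ be irreducible, with at least three triples each.*

*(a) If $\mathcal L\supseteq\mathcal K$, then $a(\mathcal L)\ge2V(\mathcal K)-4$. Equality forces $\mathcal L$ to be a simplicial sphere with the same vertices as $\mathcal K$.*

*(b) If $\mathcal L\supseteq\mathcal K_1\sqcup\mathcal K_2$, and both lie in one component of the dual graph of $\mathcal L$, then $a(\mathcal L)\ge2V(\mathcal K_1\cup\mathcal K_2)-4$.*

*Proof.* **Step 1: births and deaths.** Let $\mathcal L$ have $T\ge3$ triples, and suppose that its dual graph is 2-connected once an edge $\tau\tau'$ is added. By the $st$-numbering theorem [17], the triples can be ordered from $\tau$ to $\tau'$ so that every other triple has an earlier and a later neighbour.

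A vertex is *born* in its first triple and *dies* in its last. This gives $2V$ events. A middle triple has at most one birth and at most one death. If it has both, an edge of the triple containing the vertices concerned is pendant. The first triple has three births and at most one death, and a death there requires two pendant edges. The last triple is symmetric. Therefore

$$2V(\mathcal L)\le a(\mathcal L)+4,\tag{14}$$

and the inequality is strict if $\tau$ has a pendant edge.

**Step 2: the inequality in (a).** If $\mathcal L$ has a split, then $\mathcal K$ lies in one part. Deleting the other part creates at most one pendant edge. It removes at least two triples, or one triple and two pendant edges. Hence $a$ strictly decreases, and we may assume that $\mathcal L$ is irreducible.

Its dual graph is then 2-connected. Indeed, if deleting $\tau$ disconnected it, some component would meet $\tau$ in only one edge, giving a split. So (14) applies with any first triple. This proves the inequality.

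In the case of equality there is no pendant edge, and $T=2V-4$. The incidence graph is then bridgeless, since a bridge would give a split.

**Step 3: parity.** We claim that if the incidence graph is connected and bridgeless and $T=2V-4$, then all degrees are even. We use induction on $V$. For $V=3$ the complex is a doubled triple.

Let $V\ge4$. As in Step 2, a cut vertex of the dual graph would give a bridge, so Step 1 applies. Equality means that each middle triple has exactly one event and each end triple has three. Let $x$ be the last vertex to be born. Its link, the multigraph of the edges opposite $x$, has $j$ edges and minimum degree at least two.

Each of the $j-2$ intermediate triples containing $x$ is the death of a vertex of the link. These vertices are distinct, and they differ from the two ends of the last link edge. The link thus has at least $j$ vertices, so it is a union of cycles. In a cycle avoiding the first link edge, the earliest edge would be intermediate and would have no death. Hence the link is a single cycle.

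We now remove $x$. If $j=2$, its two triples are attached to the rest of the incidence graph at one node, and we delete them.

If $j\ge3$, contract the triples and edges containing $x$ to one node $P$, viewed as a $j$-gon. We triangulate $P$ by a splitting-off argument in the style of Fleischner. While $P$ has at least four sides, take consecutive sides $s_1,s_2,s_3$. Cutting off the ear $s_1s_2$, with a new node for the diagonal, creates a bridge only if deleting $P$ separates $\{s_1,s_2\}$ from the other sides. If the same held for $\{s_2,s_3\}$, then $Ps_2$ would already be a bridge. So one of the two ears can be cut off. At the end, identify each diagonal with any existing equal edge, which creates no bridge.

The new complex has $V-1$ vertices, $T-2$ triples and a connected bridgeless incidence graph. The parities of the degrees are unchanged, so the claim follows.

**Step 4: the sphere.** At each edge, pair off the triples containing it and glue each pair. This gives a closed surface. Choose the pairings so as to minimize its number of components.

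If two components contained the same edge, exchanging partners there would merge them, because slitting one edge with distinct ends does not disconnect a closed surface. The surface is therefore connected. It has $V'\ge V$ vertices and Euler characteristic $V'-T/2\ge2$. So it is a sphere, and $V'=V$.

If an edge had degree at least four, its copies would cut the sphere into lunes. The triples in one lune would contain this edge twice and share no other edge with the rest. That is a split. All degrees are thus two, which proves (a).

**Step 5: proof of (b).** Take a shortest dual path from $\mathcal K_1$ to $\mathcal K_2$. Let $\tau_j\in\mathcal K_j$ be a neighbour of its endpoint in $\mathcal K_j$, and add the dual edge $\tau_1\tau_2$. The resulting cycle uses a dual edge of each $\mathcal K_j$. Since these are 2-connected, the block $\mathcal L'$ containing the cycle contains both. Step 1 applies to $\mathcal L'$.

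A triple outside $\mathcal L'$ is adjacent to at most one triple of $\mathcal L'$. It shares only one edge with it, since otherwise the two would be equal and have the same neighbours. Omitting it therefore creates at most one pendant edge in $\mathcal L'$. Hence $a(\mathcal L')\le a(\mathcal L)$. ∎

**Lemma 3.** *In a diagram with $k$ triangles and $V$ indices, every edge of $\partial D$ lies on exactly one cycle of $\partial D$. In any simplicial sphere containing $\mathcal K$, the holes of length at least three bound the complementary regions. Moreover,*

$$2V-4=k+\sum_{\mathfrak h}(|\mathfrak h|-2).\tag{15}$$

*Proof.* Draw $\mathcal K$ in the sphere and open each double edge of $\partial D$ into a thin digon. Since $A$ connects the triangles, they form one face of $\partial D$. Every edge of $\partial D$ has this face on exactly one side.

Thus $\partial D$ has no bridge. It has no theta subgraph either, because a face cannot border all three paths of a theta. So each edge lies on exactly one cycle. The other side of that cycle contains no edge and is a face. Euler's formula, with $2E=3k+\sum|\mathfrak h|$, gives (15). ∎

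### A.3 Second moments

*Proof of Result 1.* By Lemma 1(c), the planar complexes in (13) give exactly the sum in (2). By Lemma 1(b), it remains to bound the irreducible non-planar ones.

Fix such an isomorphism class and a monomial $\prod w_e$ of its coefficient. Let $S$ be $n^{-k/2}$ times the sum of this monomial over injective labellings. Expand $\mathbb ES^2$ according to the overlap of the two labelled copies $\mathcal K_1,\mathcal K_2$. A pattern with $V$ distinct indices has $O(n^V)$ labellings.

Apply (Dec), with $G$ the set of all sites of the two copies and $B$ the set of those of total degree one. Let $\mathcal F$ be an optimal filling, and put $\mathcal L=\mathcal K_1\sqcup\mathcal K_2\sqcup\mathcal F$. The exposed pairs are exactly the pendant edges of $\mathcal L$. The pattern thus contributes

$$O\big(n^{V-a(\mathcal L)/2}\big).\tag{16}$$

If the copies lie in one dual component, this is $O(n^2)$ by Lemma 2(b). Otherwise $\mathcal L=\mathcal L_1\sqcup\mathcal L_2$, with $\mathcal L_j\supseteq\mathcal K_j$ and no common edge. Non-planarity and Lemma 2(a) give $a(\mathcal L_j)\ge2V(\mathcal K_j)-3$, so (16) is $O(n^3)$. Dividing by $\mathcal N^2$ finishes the proof. ∎

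*Proof of Result 2.* Fix a class of diagrams and expand $v_e=\bar v_e+(v_e-\bar v_e)$ on $A$.

For a term with at least one centered variance, repeat the argument above. Add to $B$ the sites that carry a centered variance in one copy and do not occur in the other. The connected case is still $O(n^2)$. In the other case, either $a(\mathcal L_j)\ge2V(\mathcal K_j)-3$ or $\mathcal L_j$ is a sphere. In a sphere, a site of $A$ lies in no filling triple, so the added sites are exposed. Each copy therefore gains a factor $n^{-1/2}$, and $\mathbb ES^2=O(n^3)$.

For the remaining term, copies with a common index contribute $O(n^3)$, by (16) and Lemma 2. The first moment and the contribution of disjoint copies are given by (Fac) and (15). This proves convergence in $L^2$ to (4).

A diagram is encoded by a planar map with at most $3k$ edges and marks on its vertices, edges and faces. There are at most $2\cdot12^E$ rooted planar maps with $E$ edges [20], hence at most $C_0^k$ classes of diagrams. The first bound follows from $2|A|+\sum|\mathfrak h|=3k$ and $V\le k+2$.

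For (5), let an inner index $i$ lie in $t_i$ triangles and on $h_i$ holes of length at least three. By (15), the exponent of $\alpha$ in the bound on a term of (4) is

$$V_\mu-1+\sum_{|\mathfrak h|\ge3}\Big(1-\frac{|\mathfrak h|_\mu}2\Big)=1+\sum_i\Big(\frac{t_i+h_i}2-1\Big).$$

Every triangle has at least two sides in $A$, so $t_i\ge2$. If $t_i=2$, then $i$ lies on a pendant site and $h_i\ge1$. Each summand is therefore at least $t_i/6$, and $\sum_it_i=k$. ∎

### A.4 The small symmetric diagrams

A diagram with one inner index is a wheel, with $2k$ automorphisms. If $k\le5$ and there are two inner indices, one of them lies in just two triangles. Since each triangle has two sides in $A$, there are then exactly three row indices.

With three row indices, each inner index is adjacent to all of them. Planarity excludes $K_{3,3}$, so there are at most two inner indices. Apart from the wheel of order three, this leaves three complexes.

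- Four triangles around a row index. There are 4 automorphisms, and the weight is $v^2r^2c(\mu i\mu i)$.
- The triangular bipyramid minus one face. There are 2 automorphisms. The dual graph is a pentagon with a chord, and $A$ may omit the chord. The weight is $v^3r^2(v+q)c(\mu\mu i)$.
- The bipyramid. There are 12 automorphisms, and the dual graph is a prism whose rungs are the channel sites. The sets $A$ with three rungs contribute $-r^3v^4(v+3q)^2$. Those with two rungs contribute $3\chi r^2v^4(v+q)^2$.

Every other diagram has $V_\mu\ge4$. Their total is at most $\sum_k(C_0K^3)^k\alpha^{\max(3,\,1+k/6)}=O(\alpha^3)$. This proves (6).

## B Proof of Proposition 1

**Example (O) –** Only monomials in $g$ need to be considered. Let $M=O\Lambda O^\top$, and let $e_1,\dots,e_\ell$ be off-diagonal positions, possibly repeated. The orthogonal Weingarten formula and its leading asymptotics [18] (see also [14, Theorem 4.2]) give

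$$\mathbb E\prod_jM_{e_j}=\sum_\pi m^{|\pi|-\ell}\Big(\prod_{W\in\pi}\kappa_{|W|}(\rho_g)+o(1)\Big).$$

Here $\pi$ pairs the edges at each vertex, and so decomposes the multigraph into $|\pi|$ closed trails $W$.

The largest $|\pi|$ is attained by a decomposition into cycles, including cycles of length two. The latter avoid $B$. Triangulating the other cycles gives a filling with $\ell-2|\pi|$ triples and no exposed pair. This proves (Dec). For a boundary of diagrams, the holes are the unique decomposition with the most trails. This gives (Fac) and (3).

**Example (W) –** Take $\bar v_e=\mathbb Ev_e$ at factor sites and $\bar v_e=\mathbb Ef_v(Z)$ at channel sites.

We use the Edgeworth expansion for smooth functions [19]. Consider i.i.d. centered vectors with identity covariance, all moments finite, and joint cumulants $\mathrm{cum}_W$. If $f$ is smooth with derivatives of polynomial growth, its expectation at the normalized sum of $N$ vectors has an asymptotic expansion to every order. It is obtained by expanding

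$$\mathbb E\Big[\exp\Big(\sum_{|W|\ge3}N^{1-|W|/2}\,\frac{\mathrm{cum}_W}{W!}\,\partial^W\Big)f(Z)\Big].$$

Let $I$ be the set of inner indices of $G$. Replace each channel variable $w_e$ by $f_{w_e}(S_e)$. Taylor-expand in the summands of $S_e$ with $i\in I$, and apply the Edgeworth expansion to the other summands. Their variance $1-|I|/n$ adds corrections $-\frac{|I|}{2n}\partial_e^2$ to the exponent.

Up to an arbitrarily high power of $1/n$, we obtain finitely many terms. Each is specified by a multiset $\mathcal T$ of triangles from the Taylor expansion, multigraphs $W_1,W_2,\dots$ of channel sites, and $d$ variance corrections. Its size is $O(n^{-N_*/2})$, where

$$N_*=|\mathcal T|+\sum_j(|W_j|-2)+2d.$$

By centering, the term vanishes unless three conditions hold:

- each $W_j$ has minimum degree at least two;
- every site of $B$ occurs in the term;
- no factor site outside $G$ occurs exactly once.

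Build a filling $\mathcal F$ from $\mathcal T$. For each $W_j$ that contains a cycle of length at least three, add a triangulation of one such cycle. Its other sites are at worst exposed, so it costs at most $|W_j|-2$. Any other $W_j$ is a forest whose leaf edges are multiple, and it has at most $|W_j|-2$ distinct sites. A variance correction exposes at most one site. The cost is thus at most $N_*$, which proves (Dec).

For (Fac), let $G$ consist of the sites of $\partial D$, and $B$ of the simple ones. Lemma 2(a) and (15) give

$$k+N_*\ge a(\mathcal K\sqcup\mathcal F)\ge k+\sum_{\mathfrak h}(|\mathfrak h|-2).$$

In the case of equality, $\mathcal K\sqcup\mathcal F$ is a sphere and $N_*=|\mathcal F|$. Then $d=0$, and each $W_j$ is a simple cycle, hence a hole.

Every other hole of length $\ell\ge3$ is filled by $\ell-2$ triangles of $\mathcal T$. Each contains exactly one channel side of the hole. So the hole has exactly one inner index, and it is filled by the fan from that index.

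There is thus at most one leading term, and it exists when every hole has at most one inner index. The cumulant of a cycle is one, and each diagonal of a fan gives $\mathbb E\Xi^2=1$. The term therefore factorizes with the stated weights. For two disjoint diagrams, Lemma 2(b) shows that a filling joining them is of lower order, and the same argument applies to each. ∎

## C Proof of Result 3

All integrals in this appendix are formal series. By Result 2, we may compute the coefficients in example (O) with Gaussian factor sites. They are polynomial in $r$, so we may assume $r\ne0$.

Let $\hat g=g/\sqrt n$, with zero diagonal. Its norm is bounded. Concentration of Haar measure and $\langle x\rangle=0$ give, in probability and for every $j$,

$$\max_{\mu,\nu}\big|(\hat g^j)_{\mu\nu}-\delta_{\mu\nu}\langle x^j\rangle\big|\to0.\tag{17}$$

### C.1 Reduction to two variances

The multipliers turn $L_e$ into a Gaussian of mean $a_e$ and variance $s_e$. With $\ell(z)=(z-1-\ln z)/2$,

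$$\Gamma(U)=\operatorname*{extr}_{a,s}\Big\{\ln\mathbb E_{a,s}e^U+\sum_e\frac{(m_e-a_e)^2}{2s_e}+\sum_e\ell(v_e/s_e)\Big\}.\tag{18}$$

Extremizing the first two terms over $a$ gives the sum $\mathcal P(s)$ of connected bridgeless Wick diagrams, with propagators $s_e$ and legs $m_e$. This is the classical theorem on one-particle irreducible diagrams [21]. The remaining equations are

$$s_e=v_e-2s_e^2\,\partial_{s_e}\mathcal P.\tag{19}$$

They determine $s_e$ order by order in $\eta$.

Write the interaction as $\frac{\eta}{2\sqrt n}\operatorname{Tr}(\sigma XX^\top)$, where $\sigma$ is the symmetric channel matrix and its diagonal entries have propagator zero. Call an array *homogeneous* if it is constant on each type of site and doubled on the diagonal. Call it *negligible* if it is bounded and the sum of its absolute values is $o(n^2)$. Changing the diagonal is a negligible change.

Consider a bridgeless Wick diagram with arbitrary arrays $s^{(1)},s^{(2)},\dots$ on its propagators. Write its value as $\sum_es_e^{(1)}\Pi_e$. We need three facts.

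*(i) We have $|\Pi_e|\le C\prod_{j\ge2}\|s^{(j)}\|_\infty$.* The diagram with one vertex vanishes. The others have degrees at most three and no bridge, hence no cut vertex. Take an $st$-numbering between the ends of the first propagator, and cut that propagator. Each vertex now has an input and an output. It acts as multiplication by $\hat g$, as the linear map $M\otimes M'\mapsto MM'/\sqrt n$, or as the adjoint of this map. These have bounded norms for the Frobenius inner product. The propagators are diagonal operators, and $\Pi_e$ is a diagonal entry of the composition.

*(ii) If the arrays are bounded and some $s^{(j)}$ with $j\ge2$ is negligible, then $\Pi$ is negligible.* Take $s^{(1)}=\operatorname{sign}\Pi$ and apply (i) at propagator $j$.

*(iii) If the arrays are fixed and homogeneous, then $\Pi$ is a fixed homogeneous array plus a negligible one.* Expand in ribbon graphs. A graph of Euler characteristic $\chi_0$ has order $n^{\chi_0}$. Let $e=\{a,b\}$ with $a\neq b$. If the first propagator borders two faces, the graph contributes to $\Pi_e$ a convergent multiple of $n^{\chi_0-2}(\hat g^j)_{aa}(\hat g^{j'})_{bb}$, where an inner index gives a factor one. If it borders one face, the graph contributes $O(n^{\chi_0-1})(\hat g^j)_{ab}(\hat g^{j'})_{ab}$. In this case $\chi_0\le1$, since the propagator is not a bridge. Now use (17).

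By induction in (19), every coefficient of $(s_e)$ is homogeneous up to a negligible array. The two constants satisfy the limit of (19) averaged over each type. These are the stationarity equations of (18) restricted to homogeneous variances. By (i), the negligible arrays do not change the limiting value.

Let $s_X$ and $s_\sigma$ be the two variances, and $a$ the channel mean divided by $\sqrt n$. The factor means vanish by symmetry. Put $\gamma=v/s_X$, $s=t^2s_\sigma$ and $y=\gamma-ta$. Integrating out $\sigma$ in (18) gives

$$\Psi=\operatorname*{extr}_{y,s,\gamma}\Big\{w(y,s)+\frac{\gamma-1}2+\frac{\langle(y-\gamma+tx)^2\rangle}{4s}+\frac\alpha2\,\ell\Big(-\frac{t^2r}s\Big)\Big\},\tag{20}$$

$$w(y,s)=\lim\frac1{nm}\ln\int\frac{dX}{(2\pi)^{nm/2}}\,e^{-\frac12\operatorname{Tr}X^\top yX+\frac s{4n}\operatorname{Tr}(XX^\top)^2}.$$

The limit commutes with the extremization over $y$. Indeed, at each order the extremizer is a polynomial in $\hat g$, whose coefficients are polynomials in normalized traces, $m/n$ and $1/n$.

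### C.2 The planar integral

We show that $w(y,s)$ equals (11), with $u,b,\zeta$ determined from $(y,s)$ by (7)–(8). The method is that of [12, 16].

Since $\operatorname{Tr}(XX^\top)^2=\operatorname{Tr}(X^\top X)^2$, the quartic term can be decoupled by a symmetric $n\times n$ matrix $M$. Integrating out $X$ leaves the weight $e^{-\frac n2\operatorname{Tr}\mathcal V(M)}$, where

$$\mathcal V'(h)=\frac hs-\alpha\Big\langle\frac1{y-h}\Big\rangle.$$

Let $\mathcal G(h)=\sum_{j\ge0}\mu_jh^{-j-1}$, with $\mu_0=1$, be its limiting resolvent. Then $\delta w/\delta y=-\mathcal G(y)/2$. The planar loop equation says that $\mathcal G(\mathcal V'-\mathcal G)$ has no negative powers of $h$, that is,

$$\mu_{j+1}=s\sum_{j_1+j_2=j-1}\mu_{j_1}\mu_{j_2}+\alpha s\sum_{d\ge0}\langle y^{-d-1}\rangle\,\mu_{j+d}.\tag{21}$$

This determines the formal series. For $|y|\ge1/2$ and small $s$, it also has at most one solution with $|\mu_j|\le C8^{-j}$ for a given $C$. To see this, subtract two solutions: the quantity $\sup_j4^j|\mu_j-\mu_j'|$ is at most $O(|s|)$ times itself.

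Put $h=sb+1/u_0+Ru_0$, with $u_0\sim1/h$ at infinity. Let $S(u_0)$ be the expression for $\Sigma$ in (7), with $u$ replaced by $u_0$. We have

$$\frac1{y-h}=\frac u{1-Ru^2}\Big(1+\frac{u/u_0}{1-u/u_0}+\frac{Ruu_0}{1-Ruu_0}\Big).$$

By (8), it follows that $\mathcal V'(h)=S(u_0)+S(1/(Ru_0))$ and $S(u_0)\sim1/h$.

The product $S(u_0)S(1/(Ru_0))$ is symmetric in $1/u_0$ and $Ru_0$, whose sum is $h-sb$ and whose product is $R$. For $y$ near one and small $s$, it is therefore analytic on $|h|<1/2$. Hence $S(u_0)$ solves the loop equation, and $\mathcal G(y)=\Sigma$.

Let $\tilde w$ denote the right side of (11). Partial fractions and (8) give

$$\frac{\delta\tilde w}{\delta u}=\frac1{2u}-\frac R2(b+\zeta u)+\frac\alpha2\Big\langle\frac{Ru'}{1-Ruu'}\Big\rangle_{u'}=-\frac\Sigma2\,\frac{\partial y}{\partial u}.$$

Symmetrizing in $u$ and $u'$ gives two further identities:

$$\langle\Sigma\rangle=\zeta\langle u\rangle-\frac{(\zeta-1)b}\alpha,$$

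$$\langle u\Sigma\rangle+\frac\alpha2\Big\langle\frac{uu'}{1-Ruu'}\Big\rangle=\zeta\langle u^2\rangle+b\langle u\rangle-\frac{b^2}{2\alpha}-\frac{(\zeta-1)^2}{2\alpha R}.$$

They say that $\tilde w$ is stationary in $b$ and in $R$ at fixed $(y,s)$. Thus $\delta\tilde w/\delta y=-\Sigma/2=\delta w/\delta y$.

Both functions equal $-\langle\ln y\rangle/2$ at $s=0$. In both, the coefficient of $s^j$ is homogeneous of degree $-2j$ in $y$ for $j\ge1$. Hence $w=\tilde w$. Homogeneity also gives $\partial_sw=(\langle y\Sigma\rangle-1)/(4s)$.

With these derivatives, the stationarity equations of (20) are (9), and its value is (10). Differentiating (20) in its parameters gives (12).

Finally, linearize (8)–(9) at $t=0$. One solves successively for $s$, for $\zeta$, for $(u,\gamma)$ and for $b$. The inverse is bounded in the supremum norm by a constant depending only on $\alpha$. The analytic implicit function theorem gives existence, uniqueness and convergence. ∎

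## D Proof of Result 4

The law $\rho_Y$ is the free convolution of a Marchenko–Pastur law with a semicircle of variance $\alpha\Delta$. Its Cauchy transform $G_Y(\lambda)=\int\rho_Y(d\lambda')/(\lambda-\lambda')$ satisfies

$$\lambda=\frac1{G_Y}+\frac1{1-\alpha G_Y}+\alpha\Delta G_Y.\tag{22}$$

We use three standard facts on such convolutions [22]. The density is continuous, $|G_Y|\le(\alpha\Delta)^{-1/2}$, and $\partial_\Delta\rho_Y+\partial_\lambda(\rho_Yx^*/2)=0$. Also $\langle\lambda\rangle=1$, and symmetrization gives $\langle x^*\rangle=0$ and $\langle\lambda x^*\rangle=\alpha$.

By (22), $z_1=\alpha\Delta G_Y-\Delta$ is a root of the cubic equation

$$\lambda=z+\Delta-\frac\Delta z+\frac{\alpha\Delta}{z+\Delta}.\tag{23}$$

The three roots have sum $\lambda-2\Delta$ and product $\Delta^2$. Where the density is positive, two of them are the non-real numbers $z_1(\lambda\pm i0)$. The third is therefore $\xi(\lambda)$, and it is positive.

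### D.1 Large noise

Put $t=\gamma=1$, $s=-1/\Delta$ and $y=1-\lambda/\Delta$. As $\Delta\to\infty$, we have $y\to1$ and $x^*\to0$ uniformly on the support, so Result 3 applies. We first show that $\Sigma=\xi$.

With $\lambda=\Delta(1-h)$, equation (23) reads

$$h=\frac1z+sz+\frac{\alpha s}{1-sz}.$$

For small $s$ it has a root $\hat\xi(h)\sim1/h$ that is analytic and uniformly bounded on $|h|\ge1/8$. This root is real for real $h$, so $\hat\xi(y)=\xi(\lambda)$.

For $|h|<1/2$, the point $\Delta(1-h)$ is off the support. There $z_1$ is analytic and equals $-\Delta+O(1)$. The sum of the roots shows that the remaining root is $\mathcal V'(h)-\hat\xi(h)$. Their product gives

$$\hat\xi\,(\mathcal V'-\hat\xi)=\Delta^2/z_1,$$

which is analytic on that disc. By uniqueness in (21), $\mathcal G=\hat\xi$, and so $\Sigma=\xi$.

It follows that $y-s\Sigma=1-x^*$, $\langle\Sigma\rangle=1$ and $\beta=1-\langle x^*\xi\rangle/\alpha=\Delta r$. Thus (9) holds. By (12),

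$$\frac{\delta\Phi_{\rm TAP}}{\delta x}=\frac{-\lambda+\Delta x^*+\xi}2=0,\qquad\partial_r\Phi_{\rm TAP}=\frac\alpha4\Big(\frac\beta r-\Delta\Big)=0,\qquad\partial_v\Phi_{\rm TAP}=0.$$

To find the value, differentiate in $\Delta$. The eigenvalues move with velocity $x^*/2$, and the variations of the order parameters do not contribute. Hence

$$\frac{d\Phi_{\rm TAP}}{d\Delta}=-\frac{\langle x^{*2}\rangle}4+\frac{\langle x^{*2}\rangle}4-\frac{\alpha r}4=-\frac{\langle x^{*2}\rangle}4.$$

The same transport equation gives $d\Phi_{\rm exact}/d\Delta=-\langle x^{*2}\rangle/4$.

As $\Delta\to\infty$, we have $\Delta r\to1$ and $\Psi\to0$. The rescaled law $\rho_Y$ tends to the semicircle, with uniformly bounded density and support, so its logarithmic energy tends to $-1/4$. Both free entropies are then $-\frac\alpha4\ln(2\pi e\Delta)+o(1)$. They are therefore equal for all large $\Delta$.

### D.2 Small aspect ratio and arbitrary noise

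Let $\alpha\le1/4$. On the support, the imaginary part of (22) gives

$$|G_Y|^{-2}=\alpha|1-\alpha G_Y|^{-2}+\alpha\Delta.$$

Thus $\sqrt\alpha|G_Y|\le1+\alpha|G_Y|$, and $|x^*|\le4\sqrt\alpha$ for every $\Delta>0$.

The right side of (23) has positive derivative on $z>0$ and maps this half-line onto $\mathbb R$. Hence $\xi$ and $x^*$ are analytic in $(\lambda,\Delta)\in\mathbb R\times(0,\infty)$.

Fix $\Delta_1>0$ and a polynomial $f$, and put $x_\varepsilon=x^*+\varepsilon(f-\langle f\rangle)$. Write

$$\langle x_\varepsilon^j\rangle=\frac1{2\pi i}\oint x_\varepsilon^j\,G_Y\,d\lambda,$$

on a contour close to the support. Off the support, differentiating (22) shows that $G_Y$ is a simple root, so it continues holomorphically in $\Delta$. These moments are therefore holomorphic in one neighbourhood of $(\Delta,\varepsilon)=(\Delta_1,0)$, where they are bounded by $C(5\sqrt\alpha)^j$. Shrinking the neighbourhood to handle finitely many $j$, we get the bound $(6\sqrt\alpha)^j$ for all $j\ge1$.

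The moment–cumulant formula then gives $|\kappa_j|\le(96\sqrt\alpha)^j$. By (3), the bound (5) applies with an absolute constant $K$, also for nearby complex $v$ and $r$. For $\alpha\le\alpha_0$ the series converges uniformly on this neighbourhood.

Consequently the value of $\Phi_{\rm TAP}$ at the stated point, and its derivatives in $v$, $r$ and $\varepsilon$, are analytic in $\Delta\in(0,\infty)$. So is $\Phi_{\rm exact}$, whose derivative is $-\langle x^{*2}\rangle/4$. The identities of Section D.1 thus extend to all $\Delta>0$. Finally, the series is analytic in $x$ for the supremum norm, so density of polynomials gives stationarity in every continuous centered direction. ∎
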